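# A Short Proof of the Sharp Minimax Bounds for Uncensored and Censored Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—For independent right-censoring with a known censoring distribution, Efromovich found the exact asymptotic minimax risk of estimating a lifetime density on $[0,1]$. The density ranges over a shrinking Sobolev neighborhood, of order $\alpha$, of a continuous positive anchor. The censoring time has a continuous positive density on $[0,1]$ and exceeds 1 with positive probability. Uncensored observations alone are then efficient, with rate $n^{-2\alpha/(2\alpha+1)}$, whereas censored observations alone give the rate $n^{-2\alpha/(2\alpha+3)}$. We prove both assertions, with their sharp constants and for every real $\alpha>0$, by one short self-contained argument. The least favorable prior is built from a single Gaussian trigonometric series multiplied by a fixed cosine polynomial, and the lower bound comes from an integration by parts. The same argument gives a local version of the companion result for regression.

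## 1. INTRODUCTION

Let $T$ be a lifetime with density $f$ and survival function $S$, and let $C$ be an independent censoring time with density $f^C$ and survival function $S^C$. What is recorded is $V:=\min(T,C)$ and $\Delta:=I(T\le C)$. This pair has the mixed density

$$p_f(t,1)=f(t)S^C(t),\qquad p_f(t,0)=f^C(t)S(t). \tag{1}$$

Thus an uncensored observation ($\Delta=1$) carries information about $f$ itself, and a censored one ($\Delta=0$) about its integral.

The main theorem of Efromovich [6, Theorem 1] quantifies this difference for an oracle who knows the distribution of $C$. It gives the sharp asymptotics of the local minimax mean integrated squared error (MISE), both for the whole sample and for the censored subsample. Our aim is a simpler proof of that theorem under the same assumptions. The restriction $\alpha>1$, imposed in [6] for censored observations, turns out to be unnecessary.

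The difficulty is that the Fisher information varies with $t$. The known proof cuts $[0,1]$ into cells on which the information is almost constant. We instead multiply the whole perturbation by an envelope that cancels the variation. The envelope is a cosine polynomial, so it shifts frequencies by a bounded amount, and Sobolev norms can be read off from Parseval's identity.

Section 2 reviews earlier work and states the density theorem and two lemmas. Section 3 gives a further application to regression, which is not needed for the density theorem. Section 4 contains all proofs, and Section 5 concludes.

## 2. DENSITY ESTIMATION

### 2.1. Literature Review

Sharp minimax theory over ellipsoids begins with Pinsker [9], and the shrinkage weights and prior variances used below are his. The bound for a complete right-censored sample is due to Efromovich [4]. The bound for censored observations is in [6], and the closely related model of current status data with missing cases is studied in [5]. The proof in [6] uses a growing number of cells, each with its own basis, cutoff frequency and share of the Sobolev radius. The cells are joined by flattop kernels. The complete-sample bound, the admissibility of the perturbations and the evaluation of the Bayes risk are taken or adapted from [4].

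A second line of work obtains Pinsker-type bounds from the van Trees inequality; see Gill and Levit [8] for the inequality, and Belitser and Levit [1], Schipper [10] and Dalelane [3] for such applications. In [3] a trigonometric sum is multiplied by a smooth, mostly flat function, the prior coordinates are bounded, and a correction is made for prior mass outside the class. Galtchouk and Pergamenshchikov [7] apply the van Trees inequality with varying information, again by using cells.

Our Lemma 1 belongs to this second line. Inserting a weight into the van Trees argument goes back to Bobrovsky, Mayer-Wolf and Zakai [2]. The form closest to ours is the augmented van Trees inequality of Young [11], in which an auxiliary function, rather than the prior, vanishes on the boundary. What we add is the polynomial envelope matched to the information, together with a weight whose cost is automatically negligible. No result from these papers is used in the proofs.

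### 2.2. Asymptotic Theory and Methodology

Set $\varphi_0:=1$, $\varphi_j(t):=2^{1/2}\cos(\pi jt)$ and $\psi_j(t):=2^{1/2}\sin(\pi jt)$ for $j\ge1$. A cosine polynomial is a finite linear combination of the $\varphi_j$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and put

$$\|g\|_\alpha^2:=\sum_{j\ge0}\big(1+(\pi j)^{2\alpha}\big)\langle g,\varphi_j\rangle^2,\qquad s_n:=3+\lceil\ln\ln(n+3)\rceil .$$

Limits are taken as $n\to\infty$, and $B$ denotes constants that do not depend on $n$.

**Assumption 1.** *The variables $T$ and $C$ are independent, $f^C$ is continuous and positive on $[0,1]$, and $S^C(1)>0$. The anchor $f_0$ is a probability density supported on $[0,1]$, where it is continuous and positive.*

The local Sobolev class of [6] consists of the following densities on $[0,1]$:

$$\mathcal F_n:=\Big\{f_0+g:\ \int_0^1 g=0,\quad \|g\|_\alpha^2\le Q,\quad \|g\|_\infty\le \min_{[0,1]}f_0/s_n\Big\}.$$

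An oracle-estimator may depend on $n$, $\mathcal F_n$ and the distribution of $C$. Define

$$d_u(f):=\int_0^1\frac{f(t)}{S^C(t)}dt,\qquad d_c(f):=\int_0^1\frac{S(t)}{f^C(t)}dt,$$

$$P_\gamma:=\frac1\gamma\,[Q(2\alpha+\gamma)]^{\gamma/(2\alpha+\gamma)}\Big[\frac{\alpha}{\pi(\alpha+\gamma)}\Big]^{2\alpha/(2\alpha+\gamma)} .$$

The constants $P_1$ and $P_3$ are the constants $P_u$ and $P_c$ of [6].

**Theorem 1.** *Let Assumption 1 hold and let $\alpha,Q>0$. For oracle-estimators based on a sample of size $n$ from $(V,\Delta)$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n}\,[n/d_u(f)]^{2\alpha/(2\alpha+1)}\,\mathbb E_f\|\tilde f-f\|^2\to P_1, \tag{2}$$

*and the limit is attained by an estimator that uses only uncensored observations. For oracle-estimators that use only censored observations, that is, a sample of size $n$ from $((1-\Delta)V,\Delta)$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n}\,[n/d_c(f)]^{2\alpha/(2\alpha+3)}\,\mathbb E_f\|\tilde f-f\|^2\to P_3. \tag{3}$$

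We treat the two experiments together, using the notation in the table. Here $S_0$ is the survival function of $f_0$.

| Observation | $r$ | $\gamma=2r+1$ | $e_j$ | $v$ | $d=\int_0^1v$ |
|---|---|---|---|---|---|
| $(V,\Delta)$ | 0 | 1 | $\varphi_j$ | $f_0/S^C$ | $d_u(f_0)$ |
| $((1-\Delta)V,\Delta)$ | 1 | 3 | $\psi_j$ | $S_0/f^C$ | $d_c(f_0)$ |

Writing $A_n:=dn^{-1}\pi^{2r}J^\gamma$, define the real cutoff $J>0$ and the target risk $R_n$ by

$$A_n\int_0^1(y^\alpha-y^{2\alpha})y^{2r}dy=Q(\pi J)^{-2\alpha},\qquad R_n:=A_n\int_0^1(1-y^\alpha)y^{2r}dy. \tag{4}$$

The two integrals equal $\alpha/[(\alpha+\gamma)(2\alpha+\gamma)]$ and $\alpha/[\gamma(\alpha+\gamma)]$. Hence

$$(\pi J)^{2\alpha+\gamma}=\frac{\pi Q(\alpha+\gamma)(2\alpha+\gamma)}{\alpha}\,\frac nd,\qquad R_n=P_\gamma\,(d/n)^{2\alpha/(2\alpha+\gamma)}. \tag{5}$$

To attain $R_n$ we use the Fourier coefficient estimates of [6],

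$$\hat\theta_j:=\frac1n\sum_{l=1}^n\frac{\Delta_l\varphi_j(V_l)}{S^C(V_l)}\quad(r=0),\qquad \hat\theta_j:=2^{1/2}-\frac{\pi j}{n}\sum_{l=1}^n\frac{(1-\Delta_l)\psi_j(V_l)}{f^C(V_l)}\quad(r=1),$$

and shrink them toward the anchor:

$$\hat f:=f_0+\sum_{1\le j<J}\big(1-(j/J)^\alpha\big)\big(\hat\theta_j-\langle f_0,\varphi_j\rangle\big)\varphi_j. \tag{6}$$

The lower bounds rest on two lemmas. In both, $\xi$ is a standard normal vector of the appropriate dimension. In the first, all objects except $\rho$ may depend on $n$.

**Lemma 1.** *Let $N$ be a norm on $\mathbb R^m$, and let $f_z:=f_0+\sum_jz_jb_j$ with $f_0,b_j\in L_2[0,1]$. For $N(z)\le1$, let $Y_1,\dots,Y_n$ be a sample from the probability distribution $(1+\ell_z)\,d\mathbb P_0$, where $\ell_z$ is linear in $z$ and $|\ell_z|\le\varepsilon_n\to0$. Suppose that for some numbers $\sigma_j$ and a fixed $\rho<1$,*

$$n\,\mathbb E_0\ell_u^2\le(1+o(1))\sum_j\sigma_j^2u_j^2\quad\text{uniformly in }u\in\mathbb R^m, \tag{7}$$

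$$\mathbb P(N(\xi)\le\rho)\to1. \tag{8}$$

*Then*

$$\inf_{\tilde f}\sup_{N(z)\le1}\mathbb E_z\|\tilde f-f_z\|^2\ge(1-o(1))\sum_j\frac{\|b_j\|^2}{1+\sigma_j^2}.$$

The $b_j$ need not be orthogonal, and this is what allows an envelope. The second lemma describes the prior. The superscript $(r)$ denotes the $r$th derivative.

**Lemma 2.** *Fix $r\in\{0,1\}$ and $\alpha,Q,d,c>0$, and define $J$ and $R_n$ by (4). Let $w$ be a fixed cosine polynomial of degree $K$ with $\|w\|^2=cd$. For integers $J^{1/2}\le j<J$ set*

$$\sigma_j:=[(J/j)^\alpha-1]^{1/2},\qquad b_j:=n^{-1/2}\sigma_j\,(we_j)^{(r)},\qquad g_z:=\sum_jz_jb_j. \tag{9}$$

*For large $n$, the $b_j$ are linearly independent cosine polynomials whose frequencies are at least $j_*:=J^{1/2}-K>1$. Moreover,*

$$\sum_j\frac{\|b_j\|^2}{1+\sigma_j^2}=(c+o(1))R_n, \tag{10}$$

$$\|g_\xi\|_\alpha^2\to cQ\quad\text{and}\quad s_n\|g_\xi\|_\infty\to0\quad\text{in probability.} \tag{11}$$

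## 3. NONPARAMETRIC REGRESSION WITH CENSORED RESPONSES

Now let $T$ take values in $[0,t^*)$, $t^*\le\infty$, and have conditional survival function $S(t|x)$ given a predictor $X\in[0,1]$. The estimand is $m(x):=\int_0^{t^*}S(t|x)dt$. The following conditions are those of [6, Section 3.2].

**Assumption 2.** *The variable $C$ is independent of $(X,T)$. The known densities $f^X$ and $f^C$ are continuous and positive on $[0,1]$ and $[0,t^*)$, respectively. The anchor conditional survival function $S_0(t|x)$ is continuous, and differentiable in $t$. For each $a<t^*$, both $S_0$ and $-\partial S_0/\partial t$ are bounded below by positive constants on $[0,a]\times[0,1]$.*

Let $m_0$ be the regression function of $S_0$. Let $\mathcal G_n$ be the class of conditional survival functions satisfying

$$\|m-m_0\|_\alpha^2\le Q,\qquad \|m-m_0\|_\infty\le1/s_n,\qquad |S-S_0|\le S_0/s_n,$$

and put

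$$D_c(S):=\int_0^1\!\!\int_0^{t^*}\frac{S(t|x)}{f^X(x)f^C(t)}\,dt\,dx.$$

**Theorem 2.** *Let Assumption 2 hold, let $\alpha,Q>0$, and let $D_c(S_0)<\infty$. For oracle-estimators based on a sample of size $n$ from $((1-\Delta)X,(1-\Delta)V,\Delta)$,*

$$\inf_{\tilde m}\sup_{S\in\mathcal G_n}\,[n/D_c(S)]^{2\alpha/(2\alpha+1)}\,\mathbb E_S\|\tilde m-m\|^2\to P_1 .$$

The class in [6, Theorem 3] omits the third restriction in $\mathcal G_n$. The lower bound therefore extends to that class, but we claim attainability only on $\mathcal G_n$.

Note also that predictors of uncensored cases are discarded here, although the proof in [6] retains them. The distinction matters. If they were available, one could subtract $m_0(X)$ from $(1-\Delta)/f^C(V)$ in the Fourier estimates, lowering their limiting normalized variance at the anchor by $\int_0^1m_0^2/f^X$.

## 4. PROOFS

**Proof of Theorem 1.** We first explain the idea. At high frequencies, the information in a perturbation $H$ of the density ($r=0$) or of the distribution function ($r=1$) is essentially $\int H^2/v$. If $H=wh$ with $w^2\le v$, this is at most $\|h\|^2$, as in white noise. The weight $v$ then affects the answer only through $\|w\|^2$, which can be made close to $d$.

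*Step 1: reduction to the anchor.* Every $f\in\mathcal F_n$ satisfies $|f-f_0|\le f_0/s_n$. By integration, the same relative bound holds for $S$, for $\mathbb P_f(\Delta=1)=\int fS^C$, and for $d_u(f)$ and $d_c(f)$. In view of (5), it is enough to show that the minimax MISE is at least $(1-o(1))R_n$ and that the maximal MISE of (6) is at most $(1+o(1))R_n$.

*Step 2: the envelope.* For every $c\in(0,1)$ there is a cosine polynomial $w$ with

$$w^2\le v,\qquad\|w\|^2=cd. \tag{12}$$

Indeed, $v$ is continuous and $v(t)\ge(1-t)/B$. Put $\beta(t):=1+\cos(\pi t)$, so that $v^{1/2}/\beta\to\infty$ as $t\to1$. For $M>1$, the function $\omega:=\min(M,v^{1/2}/\beta)$, with $\omega(1):=M$, is continuous and positive on $[0,1]$. By the Weierstrass theorem, some cosine polynomial $w_1$ lies between $(1-1/M)\omega$ and $\omega$. Then $(\beta w_1)^2\le v$, and $\|\beta w_1\|^2\to d$ as $M\to\infty$. Take $M$ large and scale $\beta w_1$ down to get (12).

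Fix $c$ and $w$, define $g_z$ by (9), and set

$$N(z):=\max\big\{Q^{-1/2}\|g_z\|_\alpha,\ s_n\|g_z\|_\infty/\min f_0\big\}. \tag{13}$$

By Lemma 2, for large $n$ this is a norm and $\int g_z=0$. Hence $N(z)\le1$ implies $f_z:=f_0+g_z\in\mathcal F_n$. By (11), condition (8) holds for any $\rho\in(c^{1/2},1)$.

The distribution of one observation is linear in $f$. Its likelihood ratio against $f_0$ is therefore $1+\ell_z$ with $\ell_z$ linear in $z$, and Step 1 gives $|\ell_z|\le1/s_n$ when $N(z)\le1$. Only (7) remains to be checked.

*Step 3: the information.* Given $u$, put

$$h:=n^{-1/2}\sum_j\sigma_ju_je_j,\qquad g:=g_u=(wh)^{(r)},\qquad G(t):=\int_0^tg .$$

Since $n\|h\|^2=\sum_j\sigma_j^2u_j^2$, we need $\mathbb E_0\ell_u^2\le(1+o(1))\|h\|^2$ uniformly in $u$. Adding $g$ to the density subtracts $G$ from the survival function.

If $r=1$, then $G=wh$, and (1) gives

$$\mathbb E_0\ell_u^2=\int_0^1\frac{w^2h^2}{v}+\frac{\langle f^Cw,h\rangle^2}{\mathbb P_0(\Delta=1)}\le\|h\|^2\Big(1+B\sum_{j\ge J^{1/2}}\langle f^Cw,e_j\rangle^2\Big). \tag{14}$$

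The last sum is the tail of a fixed convergent series, so it tends to zero.

If $r=0$, then $g=wh$, and (1) gives

$$\mathbb E_0\ell_u^2=\int_0^1\frac{w^2h^2}{v}+\int_0^1\frac{f^CG^2}{S_0}\le\|h\|^2+B\int_0^1\frac{G^2(t)}{1-t}dt .$$

All frequencies of $g$ are at least $j_*$, so $\|G\|\le\|g\|/j_*$. Also $G(1)=0$, so $G^2(t)\le(1-t)\|g\|^2$ by the Cauchy–Schwarz inequality. Use the first bound on $[0,1-1/j_*]$ and the second on the remaining interval. The last integral is then at most $2\|g\|^2/j_*\le B\|h\|^2/j_*$, and $j_*\to\infty$.

Thus (7) holds in both experiments. By Lemma 1 and (10), the minimax MISE is at least $(c-o(1))R_n$. As $c<1$ is arbitrary, both lower bounds follow.

*Step 4: attainability.* The estimate $\hat\theta_j$ is unbiased for $\langle f,\varphi_j\rangle$. This follows from (1), together with the identity $\langle f,\varphi_j\rangle=2^{1/2}-\pi j\langle S,\psi_j\rangle$ when $r=1$. By (1) and Step 1,

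$$\operatorname{Var}_f\hat\theta_j\le(1+1/s_n)\,n^{-1}(\pi j)^{2r}\int_0^1ve_j^2,$$

and $\int ve_j^2\to d$ as $j\to\infty$ by the Riemann–Lebesgue lemma. Hence, uniformly over $f=f_0+g\in\mathcal F_n$,

$$\begin{aligned}\mathbb E_f\|\hat f-f\|^2&=\sum_{1\le j<J}\big(1-(j/J)^\alpha\big)^2\operatorname{Var}_f\hat\theta_j+\sum_{j\ge1}\min\{1,(j/J)^{2\alpha}\}\langle g,\varphi_j\rangle^2\\&\le(1+o(1))A_n\int_0^1(1-y^\alpha)^2y^{2r}dy+Q(\pi J)^{-2\alpha}.\end{aligned}\tag{15}$$

By (4) and the identity $(1-y^\alpha)^2+(y^\alpha-y^{2\alpha})=1-y^\alpha$, the right side is $(1+o(1))R_n$. The estimator (6) uses only uncensored observations when $r=0$, and only censored ones when $r=1$. Theorem 1 is proved.

**Proof of Lemma 1.** We begin by constructing a slowly varying weight. Write $N(z)=\max_a|a\cdot z|$, where $a$ ranges over the dual unit ball. For each such $a$, the variable $a\cdot\xi$ is centered normal with variance $|a|^2$, and

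$$\mathbb P(|a\cdot\xi|\le1)\ge\mathbb P(N(\xi)\le1)\to1.$$

Hence $\max_a|a|\to0$, which means that the Euclidean Lipschitz constant of $N$ tends to zero. The weight

$$\chi(z):=\min\{1,\ (1-N(z))_+/(1-\rho)\}$$

therefore has a Lipschitz constant $\delta_n\to0$. It vanishes when $N(z)\ge1$, and $\mathbb E\chi(\xi)\to1$ by (8).

Let $\mu$ be the density of $\xi$ and let $L_z:=\prod_l(1+\ell_z(Y_l))$. Write $\bar{\mathbb E}$ for integration against $I(N(z)\le1)\,\mu(z)L_z\,dz\,d\mathbb P_0^n$, a measure of mass at most one. On $\{N\le1\}$ define the bounded functions

$$W_j:=\frac{\partial_j(\chi\mu L_z)}{\mu L_z}=\chi\,\partial_j\ln L_z+(\partial_j\chi-z_j\chi),\qquad\partial_j:=\partial/\partial z_j .$$

For fixed $z$, the score $u\cdot\nabla\ln L_z=\sum_l\ell_u(Y_l)/(1+\ell_z(Y_l))$ has mean $n\mathbb E_0\ell_u=0$ and variance at most $n\mathbb E_0\ell_u^2/(1-\varepsilon_n)$. It is thus orthogonal to $u\cdot\nabla\chi-(u\cdot z)\chi$, which depends on $z$ only and has $L_2(\mu)$-norm at most $(\delta_n+1)|u|$. By (7),

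$$\bar{\mathbb E}(u\cdot W)^2\le\frac{n\mathbb E_0\ell_u^2}{1-\varepsilon_n}+(1+\delta_n)^2|u|^2\le\kappa_n\sum_j(1+\sigma_j^2)u_j^2, \tag{16}$$

where $\kappa_n\to1$ does not depend on $u$.

Take any estimator whose maximal risk $R$ over $\{N\le1\}$ is finite, and put $U_t:=\tilde f(t)-f_z(t)$. Then $\int_0^1\bar{\mathbb E}U_t^2dt\le R$, so $\bar{\mathbb E}U_t^2<\infty$ for almost every $t$. For fixed data, $\chi\mu L_z$ is Lipschitz in $z$ with compact support, and $\partial_jU_t=-b_j(t)$. Integration by parts in $z_j$ gives, for almost every $t$,

$$\bar{\mathbb E}\,U_tW_j=b_j(t)\,\mathbb E\chi(\xi).$$

Apply the Cauchy–Schwarz inequality to $U_t$ and $u\cdot W$ with $u_j:=b_j(t)/(1+\sigma_j^2)$. By (16),

$$\bar{\mathbb E}U_t^2\ge\frac{[\mathbb E\chi(\xi)]^2}{\kappa_n}\sum_j\frac{b_j^2(t)}{1+\sigma_j^2}.$$

Integration over $t$ completes the proof of Lemma 1.

**Proof of Lemma 2.** Write $w(t)=\sum_{|k|\le K}a_k\cos(\pi kt)$ with $a_{-k}=a_k$, so that $\sum_ka_k^2=\|w\|^2=cd$. For $j>K$, the addition formulas give $we_j=\sum_ka_ke_{j+k}$. Hence

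$$b_j=n^{-1/2}\sigma_j\sum_{|k|\le K}a_k\,[\pi(j+k)]^r\varphi_{j+k}. \tag{17}$$

This proves the assertion about frequencies. The $b_j$ are linearly independent because their highest frequencies are distinct. By Parseval's identity, uniformly over $J^{1/2}\le j<J$,

$$\|b_j\|^2=(1+o(1))\,cd\,n^{-1}\sigma_j^2(\pi j)^{2r},\qquad\|b_j\|_\alpha^2=(1+o(1))(\pi j)^{2\alpha}\|b_j\|^2 .$$

With $y=j/J$ we have $\sigma_j^2/(1+\sigma_j^2)=1-y^\alpha$ and $\sigma_j^2y^{2\alpha}=y^\alpha-y^{2\alpha}$. Summation over $j$ thus produces Riemann sums for the two integrals in (4). This gives (10) and

$$\mathbb E\|g_\xi\|_\alpha^2=\sum_j\|b_j\|_\alpha^2\to cQ .$$

By (5), each term of the last sum is at most $Bn^{-1}J^{2\alpha+2r}\le B/J$. By (17), $b_i$ and $b_j$ have no common frequency if $|i-j|>2K$. Writing $\langle\cdot,\cdot\rangle_\alpha$ for the inner product of $\|\cdot\|_\alpha$, we obtain

$$\operatorname{Var}\|g_\xi\|_\alpha^2=2\sum_{i,j}\langle b_i,b_j\rangle_\alpha^2\le B/J,$$

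which proves the first limit in (11).

For the second limit, (17), (5) and the bound $\sigma_j^2\le J^\alpha$ show that the centered normal variables $g_\xi(t)$ and $g_\xi'(t)$ have variances at most $BJ^{-\alpha}$ and $BJ^{2-\alpha}$, uniformly in $t$. The function $g_\xi$ integrates to zero, so it vanishes somewhere. For a fixed integer $q\ge2$, Hölder's inequality therefore gives

$$\mathbb E\|g_\xi\|_\infty^q\le q\int_0^1\mathbb E\big\{|g_\xi(t)|^{q-1}|g_\xi'(t)|\big\}dt\le BJ^{1-\alpha q/2}.$$

Choose $q>2/\alpha$. The right side then decays as a power of $n$, while $s_n=O(\ln\ln n)$, and Markov's inequality gives the second limit. Lemma 2 is proved.

**Proof of Theorem 2.** Take $r=0$ and $d:=D_c(S_0)$ in (4). Uniformly over $\mathcal G_n$ we have $D_c(S)=d(1+o(1))$, so the target risk is again $R_n$.

The function $\Lambda:=S_0/(f^Xf^C)$ is continuous and positive, and its integral is $d$. Fix $c\in(0,1)$. Approximate $\Lambda$ from below by a smooth positive function on a large compact rectangle, and multiply by a smooth cutoff in $t$. This gives a smooth function $0\le H\le\Lambda$, vanishing for $t$ outside a compact subinterval of $(0,t^*)$, such that $v(x):=\int H(t,x)dt$ is positive on $[0,1]$ and $\int_0^1v>cd$. Step 2 above provides a cosine polynomial $w$ satisfying (12). With $g_z$ from (9), set

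$$S_z(t|x):=S_0(t|x)+g_z(x)H(t,x)/v(x).$$

Define $N$ by (13), with a small constant $\eta\in(0,1]$ in place of $\min f_0$. By Assumption 2, $\eta$ can be chosen so that, whenever $N(z)\le1$, the function $S_z$ decreases in $t$ and satisfies $|S_z-S_0|\le S_0/s_n$. It agrees with $S_0$ near $t=0$ and $t=t^*$, and its regression function is $m_0+g_z$. Hence $S_z\in\mathcal G_n$.

A censored case has density $f^Xf^CS_z$, and the remaining mass is an atom with $\mathbb P_0(\Delta=1)>0$. Thus $\ell_z$ is linear in $z$, and $|\ell_z|\le B/s_n$ when $N(z)\le1$. Write $g_u=wh$ as in Step 3, and let $k(x):=f^X(x)v(x)^{-1}\int f^C(t)H(t,x)dt$, a bounded function. Then

$$\mathbb E_0\ell_u^2=\iint\frac{H^2w^2h^2}{\Lambda v^2}\,dt\,dx+\frac{\langle kw,h\rangle^2}{\mathbb P_0(\Delta=1)}\le(1+o(1))\|h\|^2 .$$

For the first term we used $\int H^2/\Lambda\,dt\le v$ and $w^2\le v$. The second term is bounded as in (14). Lemmas 1 and 2 give the lower bound $(c-o(1))R_n$, and $c<1$ is arbitrary.

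For attainability, use the estimates of [6],

$$\hat\theta_j:=\frac1n\sum_{l=1}^n\frac{(1-\Delta_l)\varphi_j(X_l)}{f^X(X_l)f^C(V_l)},\qquad j\ge0 .$$

They are unbiased for $\langle m,\varphi_j\rangle$. On $\mathcal G_n$ they satisfy $n\operatorname{Var}\hat\theta_j\le(1+1/s_n)\iint\Lambda\varphi_j^2$, and the double integral tends to $d$ as $j\to\infty$. Use (6) with $m_0$ in place of $f_0$ and with the term $j=0$ included. The calculation (15) bounds its MISE by $(1+o(1))R_n$. Theorem 2 is proved.

## 5. CONCLUSIONS

Under Assumption 1, the sharp density bounds for uncensored and censored observations are the cases $r=0$ and $r=1$ of one calculation. The ill-posedness of censored observations appears as the single derivative in (9). The coefficients of difficulty $d_u$ and $d_c$ appear as the supremum of $\|w\|^2$ over envelopes with $w^2\le v$.

Two devices shorten the proof. The polynomial envelope replaces the cells, the flattop kernels and the allocation of the Sobolev radius, and it works for every real $\alpha>0$. The weight $\chi$ confines the argument to the function class, so the prior stays Gaussian and the risk outside the class never has to be estimated.

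All results here concern the oracle. Adaptation to unknown smoothness and to an unknown censoring distribution is discussed in [6].

## REFERENCES

1. E. Belitser and B. Levit, "On minimax filtering over ellipsoids," Math. Meth. Statist. **4**, 259–273 (1995).
2. B. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," Ann. Statist. **15**, 1421–1438 (1987).
3. C. Dalelane, "Exact minimax risk for density estimators in non-integer Sobolev classes," arXiv:math/0504383 (2005).
4. S. Efromovich, "Density estimation under random censorship and order restrictions: From asymptotic to small samples," JASA **96**, 667–684 (2001).
5. S. Efromovich, "Sharp minimax distribution estimation for current status censoring with or without missing," Ann. Statist. **49**, 568–589 (2021).
6. S. Efromovich, "On aggregation of uncensored and censored observations," Math. Meth. Statist. (2024).
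7. L. Galtchouk and S. Pergamenshchikov, "Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression," arXiv:1002.1537 (2010).
8. R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli **1**, 59–79 (1995).
9. M. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," Probl. Inform. Transm. **16**, 120–133 (1980).
10. M. Schipper, "Optimal rates and constants in $L_2$-minimax estimation of probability density functions," Math. Meth. Statist. **5**, 253–274 (1996).
11. E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686 (2026).
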